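# Efficient Estimation of the Effective Level of a Gaussian Random Field with Unknown Covariance from One Digital Excursion Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe one excursion set of a stationary isotropic planar Gaussian field whose mean, variance and correlation function are all unknown. The correlation is $O(|t|^{-\gamma})$ for some $\gamma>2$ and the spectral density is positive. For digital images we determine the local asymptotic minimax variance for the *effective level* $s$, and we attain it with an estimator built from frequencies of finite patterns. Unless the pixels are independent, this variance is strictly smaller than that of the area estimator at all but finitely many levels. The ratio of the two is unbounded over the model. For continuously observed fields of Matérn type, we obtain the sharp bound when the correlation is known, and also when it is unknown and $s=0$. If such a field is differentiable, its Fisher information is equivalent at high levels to $s^2$ times the Euler characteristic density, and the area captures half of it in the limit.

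**Key words:** Excursion sets, Semiparametric efficiency, Fisher information, Image analysis

**AMS Classification:** 62M40, 62G20, 60G60

## 1 Introduction

Thresholding a random field $X$ at a level $u$ produces a black and white image, the excursion set. Suppose that $X$ is stationary and Gaussian, with unknown mean $\mu$ and variance $\sigma^2$. The law of the image then depends only on the correlation function $\rho$ and on $s=(u-\mu)/\sigma$. Di Bernardino and Duval (2022) called $s$ the *effective level* and made it the basis for comparing images. They estimate it by inverting the area fraction, with asymptotic variance

$$\sigma_s^2=\int\int_0^{\rho(t)}\frac{1}{\sqrt{1-r^2}}\exp\Big\{\frac{s^2r}{1+r}\Big\}\,dr\,dt. \tag{1}$$

They also use the Euler characteristic to estimate the *effective spectral moment* $w=-\partial_1^2\rho(0)$.

Inference from excursion sets mostly rests on limit theorems for Lipschitz-Killing (LK) curvatures; see Bulinski et al. (2012), Estrade and León (2016), Biermé et al. (2019) and, recently, Azaïs et al. (2025) and Campbell et al. (2026). For thresholded Gaussian data on a lattice there are pairwise and simulated likelihood methods (Heagerty and Lele (1998), Jia et al. (2023)), as well as error bounds for covariance estimation (Cheng and Chen (2026)). These works do not identify the smallest possible asymptotic variance for $s$ when $\rho$ is an unknown function. This is the question we address.

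**Going beyond the area** One might expect the area to be optimal when nothing is known about $\rho$. This is the case for Gibbs fields with an unknown local interaction (Greenwood and Wefelmeyer (1999)). Under Gaussianity, however, the probabilities of one and two points determine those of all patterns, and this yields control variates for the area.

For digital images, under Assumption (A1) below, we prove that these control variates exhaust the available information. They give an estimator (Theorem 2.1) that no other procedure can improve in the local minimax sense (Theorem 3.1). It strictly improves on the area at all but finitely many levels, unless the pixels are independent (Theorem 3.2). The use of a growing family of moment conditions comes from Hansen (1982) and Chamberlain (1987). Its success needs proof here, since infinite-dimensional information bounds are not always attainable (Ritov and Bickel (1990)).

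**Continuous observation** For fields of Matérn type, the continuous image carries no more information per unit area about $s$ than its digitizations do in the limit (Theorem 4.2). For differentiable fields of this type, we compute that information at high levels (Theorem 4.3). With $\rho$ unknown, our continuous lower bound is shown to be sharp only at $s=0$, the level recommended by Di Bernardino and Duval.

**Information in a large image** The lower bounds require the Fisher information per unit area to converge uniformly in the parameter. This is delicate, because conditioning on observations can create long-range order in a mixing field (Rebeschini and van Handel (2015)). Here the conditional law is a Gaussian restricted to an orthant. We represent conditional variances by vector fields, following Helffer and Sjöstrand (1994). We then patch these fields over sub-squares, in the spirit of Armstrong and Wu (2022), with estimates that do not depend on the pixel size.

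**Outline of the paper** Section 2 defines the estimator. Section 3 proves its optimality and compares it with the area. Section 4 treats continuous observation, and Section 5 lists what remains open. Technical proofs are in Appendix A.

### 1.1 Definitions and preliminary notions

Let $\varphi$ and $\psi$ be the standard normal density and tail function. The index set $\mathbb D$ is $\mathbb Z^2$ for a digital image and $\mathbb R^2$ for a continuous one. Integrals over $\mathbb Z^2$, including the one in (1), are sums. In both cases isotropy means that $\rho(t)$ depends only on $|t|$. Put

$$G=(X-\mu)/\sigma,\qquad Y_t=\mathbf 1\{G(t)\ge s\},\qquad Y_A=\prod_{t\in A}Y_t,\qquad p_A=\mathbb E\,Y_A .$$

We observe $Y$ on $T_N=[0,N)^2\cap\mathbb D$. Let $f(\xi)=\int_{\mathbb D}\rho(t)e^{-i\xi\cdot t}dt$.

**(A1)** $|\rho(t)|\le C(1+|t|)^{-\gamma}$ for some $C$ and $\gamma>2$, and $f>0$ everywhere.

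**(A2)** $\mathbb D=\mathbb R^2$ and, for some $\nu>0$, $f(\xi)(1+|\xi|^2)^{\nu+1}$ has a finite positive limit at infinity.

Matérn fields satisfy both assumptions. The correlation $e^{-\kappa^2|t|^2}$ satisfies (A1). Sampling on a square grid preserves (A1), since it periodizes $f$. On $\mathbb R^2$ we work with a continuous version of $X$.

### 1.2 Pattern functions of a digital excursion set

Until Section 4, $\mathbb D=\mathbb Z^2$. Let $\Theta$ be the set of pairs $\theta=(s,\rho)$ satisfying (A1). It is the increasing union of the sets

$$\Theta_M=\{|s|\le M,\ \ |\rho(t)|\le M(1+|t|)^{-2-1/M},\ \ f\ge 1/M\},$$

which are compact in $\mathbb R\times\ell^1$.

A *direction* is a pair $v=(a,b)$, where $a\in\mathbb R$ and $b$ is a finitely supported radial function with $b(0)=0$. A *target* $\tau$ is a nonzero linear combination of $s$ and of the values of $\rho$ at finitely many positive distances. The main examples are $s$ and the digital effective spectral moment $2(1-\rho(e_1))$.

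A *pattern function* $F$ is a function of finitely many $Y_t$, and $F_t$ is its translate by $t$. Set

$$\langle F,F'\rangle=\sum_t\operatorname{Cov}_\theta(F,F'_t),\qquad \|F\|^2=\langle F,F\rangle,\qquad \dot F(v)=\frac{d}{d\varepsilon}\mathbb E_{\theta+\varepsilon v}F\Big|_{\varepsilon=0}.$$

The series converges by Lemma A.1.

**Definition 1.1.** The *pattern variance* and the *pattern information* are

$$V_\tau(\theta)=\inf\{\|F\|^2:\ \dot F(v)=\tau(v)\text{ for all }v\},\qquad J(\theta,v)=\sup\{\dot F(v)^2:\ \|F\|\le1\}.$$

We write $V(\theta)$ when the target is $s$. The area corresponds to $F^0=-Y_0/\varphi(s)$, so $V(\theta)\le\|F^0\|^2=\sigma_s^2$.

## 2 Estimators of the *effective level* and of the correlations

Let $Q_k=\{0,\dots,k\}^2$. Let $\vartheta$ consist of $s$ and the values of $\rho$ at the positive distances occurring in $Q_k$. Take $k$ large enough for $\tau$ to be a function of $\vartheta$. The vector $p(\vartheta)=(p_A)_{\emptyset\ne A\subset Q_k}$ is a known smooth function of $\vartheta$.

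**Definition 2.1.** The estimator is computed in four steps.

1. Let $\hat p_A$ be the average of $Y_{A+t}$ over all $t$ with $Q_k+t\subset T_N$.
2. Set $\tilde s=\psi^{-1}(\hat p_{\{0\}})$. For each distance, pick one pair $A$ at that distance and solve $p_A=\hat p_A$ for its correlation. This gives a pilot estimator $\tilde\vartheta$.
3. Cut disjoint subwindows of side $n=\lfloor\sqrt N\rfloor$ out of $T_N$. Let $\hat\Gamma$ be $n^2$ times the empirical covariance matrix of the vectors $\hat p$ computed in the $\lfloor N/n\rfloor^2$ subwindows.
4. Let $\hat c$ minimize $c^\top\hat\Gamma c+|c|^2/k$ subject to $\sum_Ac_A\nabla p_A(\tilde\vartheta)=\nabla\tau$, and let $\hat V_{k,N}$ be the minimum. Set

$$\hat\tau_{k,N}=\tau(\tilde\vartheta)+\hat c\cdot\big(\hat p-p(\tilde\vartheta)\big).$$

If a step is undefined, set $\hat\tau_{k,N}=0$ and $\hat V_{k,N}=1$.

The case $k=1$ already contains the digital LK curvatures, which are computed from $2\times2$ configurations.

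**Theorem 2.1** (Asymptotic normality). *Fix a target $\tau$. The function $V_\tau$ is positive, finite and continuous on each $\Theta_M$. There is a deterministic sequence $k_N\to\infty$, independent of $\theta$ and $M$, such that, uniformly on each $\Theta_M$,*

$$N\big(\hat\tau_{k_N,N}-\tau(\theta)\big)\xrightarrow{\ d\ }\mathcal N\big(0,V_\tau(\theta)\big),\qquad \hat V_{k_N,N}\xrightarrow{\ \mathbb P\ }V_\tau(\theta).$$

The proof is given in Section A.2.

## 3 Information bound

### 3.1 Optimality of the pattern variance

Let $\mathcal I_N(\theta,v)$ be the Fisher information at $\varepsilon=0$ of the law of $(Y_t)_{t\in T_N}$ under $\theta+\varepsilon v$.

**Proposition 3.1.** *For every direction $v=(a,b)$, $N^{-2}\mathcal I_N(\theta,v)\to J(\theta,v)$ uniformly on each $\Theta_M$. In particular $J(\cdot,v)$ is continuous there. Moreover $J(\theta,v)\le C_M(a^2+\|b\|_2^2)$ and $J(\theta,(1,0))\le1/f(0)$.*

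**Proposition 3.2.** *For every $\theta\in\Theta$ and every target, $V_\tau(\theta)$ is finite and*

$$V_\tau(\theta)=\sup\{1/J(\theta,v):\ \tau(v)=1\}.$$

*If $s=0$, then $V(\theta)=1/J(\theta,(1,0))$.*

These are proved in Sections A.3 and A.2 respectively.

**Theorem 3.1** (Local minimax bound). *Let $\theta\in\Theta$ and $V'<V_\tau(\theta)$. There are a direction $v$ and $c>0$ such that, with $\theta_y=\theta+yv/N$, all estimators $\tilde\tau_N$ based on $(Y_t)_{t\in T_N}$ satisfy*

$$\liminf_{N\to\infty}\ \sup_{|y|\le c}\ \mathbb E_{\theta_y}\Big[\min\big\{N^2(\tilde\tau_N-\tau(\theta_y))^2,\,4c^2\big\}\Big]\ge V'. \tag{2}$$

By Theorem 2.1, the corresponding upper limit for $\hat\tau_{k_N,N}$ is at most $V_\tau(\theta)$, for all $v$ and $c$. So $V_\tau$ is exactly the local asymptotic minimax variance.

*Proof of Theorem 3.1.* By Proposition 3.2, choose $v$ with $\tau(v)=1$ and $1/J(\theta,v)>V'$. For large $N$ all the $\theta_y$ lie in one $\Theta_M$. The Fisher information for $y$ is $N^{-2}\mathcal I_N(\theta_y,v)$. By Proposition 3.1 it tends to $J(\theta,v)$, uniformly in $|y|\le c$.

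Let $\tilde y$ be the projection of $N(\tilde\tau_N-\tau(\theta))$ on $[-c,c]$. The loss in (2) is at least $(\tilde y-y)^2$. The van Trees inequality (Gill and Levit (1995)) bounds the Bayes quadratic risk below by the inverse of the sum of the average information and the information of the prior. The prior $c^{-1}\cos^2(\pi y/2c)$ has information $\pi^2/c^2$. Hence the left side of (2) is at least $(J(\theta,v)+\pi^2/c^2)^{-1}$, which exceeds $V'$ for large $c$. $\square$

*Remark 1.* Suppose that the image samples a field on $\mathbb R^2$ satisfying (A1) and (A2). Extend $b$ to a smooth, radial, compactly supported function. For small $\varepsilon$, $\rho+\varepsilon b$ is again an isotropic correlation on $\mathbb R^2$ satisfying both assumptions. The alternatives in (2) are then digitized isotropic fields too.

### 3.2 Statistical implications

**Theorem 3.2** (Inefficiency of the area). *Let $\rho$ satisfy (A1) on $\mathbb Z^2$.*

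*(i) If the pixels are independent, then $V(s,\rho)=\sigma_s^2$ for all $s$.*

*(ii) Otherwise, $V(s,\rho)<\sigma_s^2$ for all but finitely many $s$.*

*(iii) The ratio $\sigma_0^2/V(0,\rho)$ is unbounded as $\rho$ varies.*

The proof is given in Section A.2. Statement (iii) needs correlations of both signs. If $\rho\ge0$, then $\sigma_0^2=\sum\arcsin\rho\le\frac\pi2f(0)\le\frac\pi2V(0,\rho)$.

The uniformity in Theorem 2.1 also gives a test of whether two images can be compared.

**Corollary 3.1.** *Consider independent images with parameters $(s+y/N,\rho_1)$ and $(s,\rho_2)$ in $\Theta$. Let $(\hat s_i,\hat V_i)$ be the estimators of Theorem 2.1 for the target $s$. Then*

$$\frac{N(\hat s_1-\hat s_2)}{\sqrt{\hat V_1+\hat V_2}}\xrightarrow{\ d\ }\mathcal N\Big(\frac{y}{\sqrt{V(s,\rho_1)+V(s,\rho_2)}},\,1\Big).$$

The test based on areas has the same limit with $\sigma_s^2$ in place of $V$. It therefore has strictly smaller local power whenever $V<\sigma_s^2$ for one of the two images.

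## 4 Continuously observed excursion sets

Now let $\mathbb D=\mathbb R^2$. For a mesh $h\in\{1,\frac12,\frac14,\dots\}$, let $\theta_h=(s,\rho(h\,\cdot))$ be the parameter of the image sampled on $h\mathbb Z^2$. Normalized by the side of the window, the estimator of Section 2 has asymptotic variance $h^2V(\theta_h)$. Define

$$V^c(s)=\inf_h h^2V(\theta_h),\qquad J^c(s)=\sup_h h^{-2}J(\theta_h,(1,0)).$$

The first result says that a fine enough digital image beats the exact area, without knowledge of $\rho$.

**Theorem 4.1.** *Assume (A1), and that $\rho$ is $C^2$ and not compactly supported. Then $V^c(s)<\sigma_s^2$ for all but finitely many $s$.*

Let $\mathcal I_N(s)$ be the Fisher information about $s$ in $(Y_t)_{t\in[0,N)^2}$, with $\rho$ fixed.

**Theorem 4.2.** *Assume (A1) and (A2). Then $N^{-2}\mathcal I_N(s)\to J^c(s)$ uniformly in $s$. For every $V'<1/J^c(s)$, the bound (2) holds with $\tau=s$, $v=(1,0)$ and some $c$, for all estimators based on the continuous image.*

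*When $\rho$ is known, digital estimators have asymptotic variances arbitrarily close to $1/J^c(s)$. At $s=0$ the same is true when $\rho$ is unknown: $V^c(0)=1/J^c(0)$.*

Recall that the Euler characteristic density is $C_0^*(s)=(2\pi)^{-1}w\,s\,\varphi(s)$.

**Theorem 4.3** (High levels). *Assume (A1) and (A2) with $\nu>1$. As $s\to\infty$,*

$$J^c(s)\sim s^2\,C_0^*(s)\qquad\text{and}\qquad \sigma_s^2\,J^c(s)\to2 .$$

Thus, at a high level and with $\rho$ known, the area estimator needs twice the observation area of an optimal one. Theorems 4.1 and 4.3 are proved in Section A.2, and Theorem 4.2 in Section A.3.

## 5 Conclusions and discussion

For digital images under (A1), Theorems 2.1 and 3.1 determine the best asymptotic accuracy for the effective level and for each correlation.

Three points are left open. First, for continuous images with $\rho$ unknown and $s\neq0$, we only place the optimal variance between $1/J^c(s)$ and $V^c(s)$. Second, we do not know whether the finite exceptional sets in Theorems 3.2 and 4.1 are empty. Third, the sequence $k_N$ comes from a diagonal argument, and a practical choice needs further study. The proof of Theorem 2.1 does show that every fixed $k$ gives asymptotically valid confidence intervals.

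## A Proofs

### A.1 Preliminary results

**Lemma A.1** (Cumulants). *Let $F^1,\dots,F^q$ be pattern functions. Uniformly on $\Theta_M$,*

$$|\operatorname{cum}(F^1_{t_1},\dots,F^q_{t_q})|\le C\sum_{\mathcal T}\prod_{ij\in\mathcal T}(1+|t_i-t_j|)^{-2-1/M},$$

*where $\mathcal T$ ranges over the trees on $\{1,\dots,q\}$. In particular the cumulants are uniformly summable in $t_2,\dots,t_q$, and $\langle F,F'\rangle$ is continuous on $\Theta_M$.*

*Proof.* The cumulant is a function of $s$ and of the correlations between a bounded number of distinct sites. Call a pair of sites *long* if their distance exceeds $R$, and *short* otherwise. Take $R$ larger than the diameter of the support of each $F^i$. Take it also so large that multiplying the long correlations by arbitrary factors in $[0,1]$ keeps all eigenvalues of the correlation matrix above $1/(2M)$. On such matrices the cumulant has bounded derivatives of every order.

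By inclusion-exclusion, the cumulant is a sum over sets $E$ of long pairs. The term $E$ is the mixed difference obtained by switching the correlations in $E$ from $0$ to their true values, the other long correlations being $0$. It is $O(\prod_E|\rho|)$. It vanishes unless $E$ and the short pairs connect all the sites, because otherwise the variables split into two independent groups.

To get $\mathcal T$, first span each cluster of indices connected by short pairs or common sites. Then join the clusters by pairs of $E$. $\square$

Let $H$ be the reproducing kernel Hilbert space of $\rho$ on $\mathbb D$. Its norm is $|x|_H=\|\mathrm{Op}(f^{-1/2})x\|_{L^2(\mathbb D)}$, where $\mathrm{Op}$ denotes a Fourier multiplier. For a finite set $\Lambda$ with correlation matrix $K_\Lambda$, put

$$|x|_\Lambda^2=x^\top K_\Lambda^{-1}x .$$

This is the least squared $H$-norm of an extension of $x\in\mathbb R^\Lambda$.

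An *$\ell$-cutoff* is a smooth $\chi:\mathbb R^2\to[-1,1]$ with $|\partial^\alpha\chi|\le C_\alpha\ell^{-|\alpha|}$, for fixed, sufficiently large constants $C_\alpha$.

**Lemma A.2** (Cutoffs). *Let $\theta\in\Theta_M$, or let (A1) and (A2) hold. There are $\eta_\ell\to0$, uniform on $\Theta_M$ in the first case, such that for $\ell$-cutoffs $\chi_1,\dots,\chi_n$ with disjoint supports and $x,x_i\in H$,*

$$\sum_i|\chi_ix|_H^2\le(1+\eta_\ell)|x|_H^2,\qquad \Big|\sum_i\chi_ix_i\Big|_H^2\le(1+\eta_\ell)\sum_i|x_i|_H^2. \tag{3}$$

*Proof.* First take $n=1$. On $\mathbb R^2$ write $f^{-1/2}=q\cdot(1+|\xi|^2)^{(\nu+1)/2}$, and on $\mathbb Z^2$ write $f^{-1/2}=q$.

The function $q$ is a uniform limit of functions of the form constant plus $\hat\kappa$, with $\int|t||\kappa(t)|dt<\infty$. For these, the commutator with $\chi$ has $L^2$ operator norm at most $C\ell^{-1}\int|t||\kappa|$. Hence $\|[\mathrm{Op}(q),\chi]\|\to0$, uniformly on $\Theta_M$ by compactness.

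On $\mathbb R^2$, the standard commutator estimate shows that $[\mathrm{Op}((1+|\xi|^2)^{(\nu+1)/2}),\chi]$ maps the Sobolev space $H^{\nu+1}=H$ to $L^2$ with norm $O(1/\ell)$. Since $|\chi|\le1$, the case $n=1$ follows.

For general $n$, take independent random signs $\epsilon_i$. Then $\chi^\epsilon=\sum\epsilon_i\chi_i$ is an $\ell$-cutoff. Apply the case $n=1$ to the identities

$$\sum_i|\chi_ix|_H^2=\mathbb E|\chi^\epsilon x|_H^2,\qquad \sum_i\chi_ix_i=\mathbb E\Big[\chi^\epsilon\sum_i\epsilon_ix_i\Big].\qquad\square$$

For the next lemma, let $G\sim\mathcal N(0,K)$ be nondegenerate on $\mathbb R^\Lambda$. The vector $Y$ records which orthant with vertex $s\mathbf 1$ contains $G$. A vector field $U$ is *admissible* if, on each orthant, it belongs to the Gaussian Sobolev space $W^{1,2}$ and each component $U_t$ has zero trace on the face $\{x_t=s\}$. Write $\nabla U$ for its Jacobian matrix and

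$$\delta U=x^\top K^{-1}U-\operatorname{div}U .$$

**Lemma A.3** (Conditional variance). *Let $\Delta$ be a polynomial in $G$ and $R=\mathbb E\operatorname{Var}(\Delta\mid Y)$.*

*(i) Every admissible $U$ satisfies*

$$(\mathbb E[\nabla\Delta\cdot U])^2\le R\;\mathbb E\big[U^\top K^{-1}U+\operatorname{tr}((\nabla U)^2)\big].$$

*(ii) Some admissible $U$ satisfies*

$$\mathbb E[\nabla\Delta\cdot U]=R,\qquad \mathbb E\big[U^\top K^{-1}U+\|K^{-1/2}(\nabla U)K^{1/2}\|_{HS}^2\big]\le R .$$

*Proof.* (i) By truncation, reflection and mollification of each component, we may assume that $U$ is smooth and compactly supported on each closed orthant. Integration by parts then produces no boundary term. So $\mathbb E[\delta U\mid Y]=0$, and $\mathbb E[\zeta\,\delta U]=\mathbb E[\nabla\zeta\cdot U]$ for $\zeta$ smooth on each closed orthant.

Take $\zeta=\delta U$ and use $\partial_t\delta U=(K^{-1}U)_t+\delta(\partial_tU)$. The field $U_t\,\partial_tU$ is also admissible, which gives $\mathbb E[U_t\,\delta(\partial_tU)]=\mathbb E[\nabla U_t\cdot\partial_tU]$. Summing over $t$,

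$$\mathbb E(\delta U)^2=\mathbb E\big[U^\top K^{-1}U+\operatorname{tr}((\nabla U)^2)\big]. \tag{4}$$

Now apply Cauchy-Schwarz to $\mathbb E[\nabla\Delta\cdot U]=\mathbb E[(\Delta-\mathbb E[\Delta\mid Y])\,\delta U]$.

(ii) Change variables by $K^{-1/2}$, so that the measure is the standard Gaussian $\gamma$. An orthant becomes an open convex set $O$. Exhaust it by smooth bounded convex sets $O_n$. Let $\bar\Delta_n$ be the mean of $\Delta$ on $O_n$, and solve $\delta\nabla q_n=\Delta-\bar\Delta_n$ on $O_n$ with Neumann boundary condition. Reilly's formula (Kolesnikov and Milman (2017)) reads

$$\int_{O_n}(\delta\nabla q_n)^2d\gamma=\int_{O_n}\big(|\nabla q_n|^2+\|\nabla^2q_n\|_{HS}^2\big)d\gamma+\int_{\partial O_n}\mathrm{II}(\nabla q_n,\nabla q_n)\,d\gamma .$$

The boundary term is nonnegative by convexity. Along a subsequence, $\mathbf 1_{O_n}\nabla q_n$ thus converges weakly in $L^2(\gamma)$ to some $U\in W^{1,2}(O,\gamma)$. The squared Sobolev norm of $U$ is at most $\int_O(\Delta-\bar\Delta)^2d\gamma$, where $\bar\Delta$ is the mean on $O$.

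For every $\zeta$ that is a polynomial or a test function on the whole space,

$$\int_O\nabla\zeta\cdot U\,d\gamma=\int_O\zeta\,(\Delta-\bar\Delta)\,d\gamma .$$

Hence the normal trace of $U$ vanishes. Take $\zeta=\Delta$, return to the original coordinates and sum over the orthants. $\square$

### A.2 Proofs of the statistical results

This section uses Section A.3, which depends only on Section A.1 apart from its last paragraph.

#### Proof of Proposition 3.2

*Step 1: correcting a bias.* Let $\lambda(a,b)=a_0a+\sum_t\beta(t)b(t)$, where $(a_0,\beta)$ is a direction. We construct a pattern function $F^\lambda$ with

$$\dot F^\lambda=\lambda,\qquad \|F^\lambda\|\le C(|a_0|+\|\beta\|_2). \tag{5}$$

Put $\bar Y_t=Y_t-\psi(s)$, with $s$ frozen, and $Z^t=\bar Y_0\bar Y_t$ for $t\ne0$. Then $\dot Z^t(a,b)=\varphi_tb(t)+\kappa_ta$. Here $\varphi_t$ is the density of $(G(0),G(t))$ at $(s,s)$, which is bounded below, and $\kappa_t=O(|\rho(t)|)$. Take

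$$F^\lambda=\sum_t\frac{\beta(t)}{\varphi_t}Z^t+\Big(a_0-\sum_t\frac{\beta(t)\kappa_t}{\varphi_t}\Big)F^0 .$$

Then $\dot F^\lambda=\lambda$. If $C_Y$ is the covariance function of $Y$,

$$\langle Z^t,Z^{t'}\rangle=C_Y*C_Y(t-t')+C_Y*C_Y(t+t')+\sum_z\operatorname{cum}(Y_0,Y_t,Y_z,Y_{z+t'}).$$

By Lemma A.1 this symmetric matrix has uniformly summable rows, so it is bounded on $\ell^2$. This proves (5). Taking $\lambda=\tau$ shows that $V_\tau<\infty$.

*Step 2: duality.* Let $V^*$ be the supremum in the statement. Since $\dot F(v)^2\le\|F\|^2J(\theta,v)$, we have $V^*\le V_\tau$.

Let $\mathcal H$ be the Hilbert completion of the pattern functions. By Proposition 3.1, $\dot F(v)=\langle F,S_v\rangle$ for some $S_v\in\mathcal H$, linear in $v$, with $\|S_v\|^2=J(\theta,v)$. The linear form $S_v\mapsto\tau(v)$ is well defined and has norm $\sqrt{V^*}$. It is therefore represented by some $F^*\in\mathcal H$ with $\|F^*\|^2=V^*$.

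Choose a pattern function $F$ with $\|F-F^*\|\le\varepsilon$. Its bias $\lambda=\dot F-\tau$ involves finitely many distances, so it has the form of Step 1. Moreover

$$|\lambda(v)|\le\varepsilon\|S_v\|\le C\varepsilon(a^2+\|b\|_2^2)^{1/2}.$$

Taking $v=(a_0,\beta)$ and using (5) gives $\|F^\lambda\|\le C'\varepsilon$. The function $F-F^\lambda$ satisfies the constraint in Definition 1.1. Hence $\sqrt{V_\tau}\le\sqrt{V^*}+(1+C')\varepsilon$.

*Step 3: the level $s=0$.* Exchanging the two colours preserves the law and changes $(a,b)$ into $(-a,b)$. The quadratic form $J$ therefore has no cross term between $a$ and $b$, and the supremum is attained at $b=0$. $\square$

#### Proof of Theorem 2.1

Fix $k$ and $M$. The convergences below are uniform on $\Theta_M$. Let $\Gamma=(\langle Y_A,Y_{A'}\rangle)_{A,A'}$.

By Lemma A.1, the cumulants of order $q$ of $N(\hat p-p)$ are $O(N^{2-q})$, and its covariance tends to $\Gamma$. So it converges to $\mathcal N(0,\Gamma)$.

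Let $\xi_j$ be $n$ times the centred frequency vector of the $j$th subwindow. Then $\mathbb E\,\xi_j\xi_j^\top\to\Gamma$. The cases $q=2$ and $q=4$ of Lemma A.1 show that the averages of $\xi_j$ and of $\xi_j\xi_j^\top$ have variance $O(n^2/N^2)$. Hence $\hat\Gamma\to\Gamma$ in probability.

The probabilities used by the pilot have a triangular Jacobian, with diagonal entries $-\varphi(s)$ and $\varphi_t$. So $\tilde\vartheta-\vartheta=O_{\mathbb P}(1/N)$, and $\nabla p$ has full rank. The problem

$$V_k(\theta)=\min\Big\{c^\top\Gamma c+|c|^2/k:\ \sum_Ac_A\nabla p_A(\vartheta)=\nabla\tau\Big\}$$

thus has a unique minimizer $c_k$, continuous in $(\Gamma,\vartheta)$. It follows that $\hat c\to c_k$ and $\hat V_{k,N}\to V_k$. The constraint and a Taylor expansion at $\tilde\vartheta$ give

$$\hat\tau_{k,N}-\tau(\theta)=\hat c\cdot(\hat p-p(\vartheta))+O_{\mathbb P}(N^{-2}).$$

Hence $N(\hat\tau_{k,N}-\tau(\theta))$ is asymptotically normal. Its variance $c_k^\top\Gamma c_k$ lies between $V_\tau$ and $V_k$.

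Up to a translation and a constant, every pattern function is a combination of the $Y_A$, $A\subset Q_k$, for some $k$. So the continuous functions $V_k$ decrease to $V_\tau$, which is therefore upper semicontinuous. By Propositions 3.1 and 3.2 it is also lower semicontinuous and positive. Dini's theorem shows that $V_k\to V_\tau$ uniformly on $\Theta_M$.

Let $\varepsilon_{k,M}(N)$ be the supremum over $\Theta_M$ of the bounded Lipschitz distance between the law of $(N(\hat\tau_{k,N}-\tau(\theta)),\hat V_{k,N})$ and its limit. It tends to $0$ for fixed $k$ and $M$. Choose $k_N\to\infty$ so slowly that $\varepsilon_{k_N,k_N}(N)\to0$. $\square$

#### Proof of Theorems 3.2 and 4.1

For independent pixels, Proposition 3.1 gives $J(\theta,(1,0))=\varphi^2/(\psi(1-\psi))=1/\sigma_s^2$. With Proposition 3.2, this proves Theorem 3.2(i). We prove Theorem 3.2(ii) and Theorem 4.1 together.

*Step 1: a criterion.* Suppose that a pattern function $Z$ satisfies $\dot Z=0$ and

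$$d(s):=\int_{\mathbb D}\operatorname{Cov}(Y_t,Z)\,dt\ne0 .$$

Then $F^0+yZ$ has smaller asymptotic variance than $F^0$ for a suitable $y$.

On $\mathbb R^2$ we take $Z$ with dyadic sites. The relevant covariances are continuous in $t$, and are $O(|t|^{-\gamma})$ by the argument of Lemma A.1. The normalized digital variances are therefore Riemann sums converging to the continuous ones, and we get $V^c(s)<\sigma_s^2$.

The functions $V$, $V^c$ and $\sigma_s^2$ are even in $s$. It suffices to choose $Z=Z_s$ so that $d$ is real analytic on $\mathbb R$ and nonzero for all large $s$.

*Step 2: analyticity.* For a finite set $A$, let $c_A(s)=\int_{\mathbb D}\operatorname{Cov}(Y_t,Y_A)dt$. For any finite $B$,

$$p_B(s)=\mathbb E\Big[\mathbf 1\{G\ge0\text{ on }B\}\exp\big(-s\mathbf 1^\top K_B^{-1}G_B-s^2|\mathbf 1|_B^2/2\big)\Big].$$

This is an entire function of $s$, bounded by $\exp(|s|^2|\mathbf 1|_B^2)$.

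The norm $|\mathbf 1|_{A\cup\{t\}}$ is bounded in $t$. To see this when $t\to t_i\in A$ in $\mathbb R^2$, replace $G(t)$ by a difference quotient. The vector $(G_A,\nabla G(t_i))$ is nondegenerate because $f>0$. For large $t$, differentiating in the correlations gives $p_{A\cup\{t\}}-\psi\,p_A=O(|t|^{-\gamma})$, locally uniformly in $s\in\mathbb C$. So $c_A$ is entire.

*Step 3: high levels.* Let $A=\{t_i\}$ have at most three points, with $r_{ij}=\rho(t_i-t_j)$. Suppose that $\alpha=K_A^{-1}\mathbf 1$ has positive entries. Given $Y_A=1$, the vector $y=s(G_A-s\mathbf 1)$ has density proportional to $\exp(-\alpha\cdot y-y^\top K_A^{-1}y/2s^2)$ on $y\ge0$. Its moments stay bounded as $s\to\infty$. Taking conditional expectations of the Gaussian scores gives

$$\partial_s\log p_A\sim-s\sum_i\alpha_i,\qquad \partial_{r_{ij}}\log p_A\sim s^2\alpha_i\alpha_j. \tag{6}$$

Also $G(t)/s\to\Psi_A(t):=\sum_i\alpha_i\rho(t-t_i)$ in conditional probability.

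Given $G_A$, the variable $G(t)$ is Gaussian with mean $O(|t|^{-\gamma}|G_A|)$ and variance $1-O(|t|^{-2\gamma})$. Distinguishing the cases $|G_A|\le2s$ and $|G_A|>2s$, we get for large $|t|$, uniformly in $s\ge1$,

$$|\mathbb P(Y_t=1\mid Y_A=1)-\psi(s)|\le C|t|^{-\gamma}.$$

If $\{\Psi_A=1\}\setminus A$ has measure zero in $\mathbb D$, dominated convergence yields

$$c_A/p_A\to n_A:=\text{measure in $\mathbb D$ of }A\cup\{\Psi_A>1\}. \tag{7}$$

Now take a triple $P$ of distant points. Abbreviate $\{t_i,t_j\}$ to $ij$ and $\{0\}$ to $0$. Set

$$Z=Y_P-\sum_{i<j}\kappa_{ij}Y_{ij}-\kappa_0Y_0,\qquad \kappa_{ij}=\frac{\partial_{r_{ij}}p_P}{\partial_{r_{ij}}p_{ij}},\qquad \kappa_0=\frac{\partial_sp_P-\sum\kappa_{ij}\partial_sp_{ij}}{\psi'(s)} .$$

Then $\dot Z=0$, and $d=c_P-\sum\kappa_{ij}c_{ij}-\kappa_0c_0$ is real analytic. With $\alpha=K_P^{-1}\mathbf 1$, formulas (6) and (7) give

$$\frac{d(s)}{p_P}\to n_P-\sum_{i<j}\alpha_i\alpha_j(1+r_{ij})^2n_{ij}-n_0\Big[\sum_i\alpha_i-2\sum_{i<j}\alpha_i\alpha_j(1+r_{ij})\Big]. \tag{8}$$

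*Step 4: $\mathbb D=\mathbb Z^2$, infinite range.* We have $\sup_{t\ne0}|\rho(t)|<1$. So for distant points $\Psi_A<1$ outside $A$, and $n_A=\#A$. Expanding $\alpha$ to second order in the $r_{ij}$, the limit (8) equals

$$3-\sum_i\alpha_i-2\sum_{i<j}\alpha_i\alpha_jr_{ij}(1+r_{ij})=2(r_{12}r_{13}+r_{12}r_{23}+r_{13}r_{23})+O(\max|r_{ij}|^3).$$

There are arbitrarily distant $z$ with $\rho(z)\neq0$ and $|\rho(2z)|\le|\rho(z)|/3$. Otherwise, repeated doubling would contradict (A1). For $P=\{-z,0,z\}$ the limit is at least $\frac23\rho(z)^2-O(|\rho(z)|^3)>0$.

*Step 5: $\mathbb D=\mathbb Z^2$, finite range.* Let $z\ne0$ have maximal norm in the support of $\rho$. Let $z'$ be its rotation by a right angle, and $r=\rho(z)$. The values of $G$ at $\pm z,\pm z'$ are independent, so $0<|r|<1/2$.

Take $Z=\bar Y_z\bar Y_{-z}\bar Y_{z'}$. Its three factors are centred and independent, so $\dot Z=0$. Any $t\ne0$ is out of range of $z$ or of $-z$, and then $\mathbb E[Y_tZ]=0$. Thus

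$$d(s)=\mathbb E[Y_0Z]=\psi(s)^3(q_3-3q_2+3q_1-q_0),$$

where $q_j$ is the probability that $Y_0=1$ given that $Y=1$ at $j$ specified sites among the three. This function is analytic. Minimizing the Gaussian quadratic form gives

$$\log q_j=-\frac{s^2}{2}\Big(\frac{(1-jr)_+^2}{1-jr^2}+o(1)\Big).$$

So $q_3$ dominates if $r>0$, and $q_0$ dominates if $r<0$. In both cases $d(s)\neq0$ for large $s$.

*Step 6: $\mathbb D=\mathbb R^2$.* Write $\rho'$ for the radial derivative, and let $R\to\infty$ along values with $\rho'(R)\ne0$. Take a dyadic triple $P$ so close to an equilateral triangle of side $R$ that the gradients $\nabla\rho(t_i-t_j)$ are changed by $o(|\rho'(R)|)$.

By the Riemann-Lebesgue lemma, $\rho$ and its first two derivatives vanish at infinity. For $A\subset P$, the set $\{\Psi_A\ge1\}$ therefore lies in shrinking neighbourhoods of the $t_i$, where the Hessian of $\Psi_A$ is $-wI+o(1)$. Since $\Psi_A(t_i)=1$, the level set $\{\Psi_A=1\}$ is null and

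$$n_A=(1+o(1))\,\pi w^{-2}\sum_{t_i\in A}|\nabla\Psi_A(t_i)|^2 .$$

In units of $\pi\rho'(R)^2/w^2$, this gives $n_0=0$, $n_{ij}=2+o(1)$ and $n_P=9+o(1)$. The limit (8) is $3+o(1)$ in these units, hence nonzero.

*Step 7: proof of Theorem 3.2(iii).* Let $W$ be a standard Gaussian field with correlation $\rho_W(t)=(1-|t|^2)e^{-|t|^2}$, so that $\int\rho_W=0$. On $\mathbb Z^2$ put $G(t)=(W(ht)+\xi_t)/\sqrt2$, where the $\xi_t$ are independent standard normal variables, independent of $W$. This field satisfies (A1). As $h\to0$,

$$h^2\sigma_0^2\to\int\arcsin(\rho_W/2)\ge\frac1{48}\int\rho_W^3>0 .$$

For fixed distinct sites $t_i$, take a finite sum $F=\sum_jq_jY_{t_1}\cdots Y_{t_j}$, and set $Q(x)=\sum_jq_j\psi(-x)^j$. Conditioning on $W$ gives, at $s=0$,

$$\dot F(1,0)\to-\sqrt2\,\mathbb E[W(0)Q(W(0))],\qquad h^2\|F\|^2\to\int\operatorname{Cov}\big(Q(W(0)),Q(W(t))\big)dt .$$

The first Hermite component contributes nothing to the last integral. That integral is therefore at most $\mathbb E(Q(W(0))-W(0))^2\int\rho_W^2$.

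Polynomials in $\psi(-x)$ are dense in Gaussian $L^2$, so $Q$ can be taken arbitrarily close to the identity. By Proposition 3.2, $V(0,\rho)\le\|F\|^2/\dot F(1,0)^2$. Hence $h^2V(0,\rho)\to0$. $\square$

#### Proof of Theorem 4.3

Here $\rho(t)=1-w|t|^2/2+o(|t|^2)$, and $\rho(t)<1$ for $t\ne0$. Under these conditions, Theorem 7.1 of Piterbarg (1996) states that for every square $S$,

$$\mathbb P\big(\sup\nolimits_SG>s\big)\sim|S|\,C_0^*(s). \tag{9}$$

*Lower bound.* Let $\bar p(s)=\mathbb P(\sup_{T_L}G>s)$. This event is observed, so $\mathcal I_L(s)\ge\bar p'(s)^2/\bar p(s)$. Gaussian isoperimetry (Borell (1975)) gives $\psi^{-1}(\bar p(s+x))\ge\psi^{-1}(\bar p(s))+x$ for $x>0$. Hence

$$-\bar p'(s)\ge\varphi\big(\psi^{-1}(\bar p(s))\big)\sim s\,\bar p(s).$$

Combining this with (9) and with inequality (10) below,

$$\liminf_{s\to\infty}\frac{J^c(s)}{s^2C_0^*(s)}\ge\frac{L^2}{(1+\eta_\ell)(L+3\ell)^2}.$$

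Let $L\to\infty$, then $\ell\to\infty$.

*Upper bound.* Take a smooth nonnegative partition of unity $(\chi_i)$, made of translates by $L\mathbb Z^2$, with $\chi_i$ supported in a square $S_i$ of side $L+2$. Let $\Lambda=T_N\cap h\mathbb Z^2$. For the $S_i$ that meet $\Lambda$, let $G_i^*$ be the maximum of $G$ on $\Lambda\cap S_i$, attained at $t_i$. Define the Lipschitz vector field

$$Z_t=\sum_i\chi_i(t)\,\omega(G_i^*),\qquad \omega(x)=\min\{1,e^{s(x-s)}\}.$$

If $G(t)=s$ then $Z_t=1$, so $\mathbf 1-Z$ is admissible. The score of $Y$ is therefore $-\mathbb E[\delta\mathbf 1\mid Y]=-\mathbb E[\delta Z\mid Y]$, and the information is at most $\mathbb E(\delta Z)^2$.

Identity (4) also holds for Lipschitz fields on the whole space. By bounded overlap, $|Z|_\Lambda^2\le C_L\sum_i\omega(G_i^*)^2$. Using $2xy\le x^2+y^2$ and $\sum_j\chi_j=1$,

$$\operatorname{tr}((\nabla Z)^2)=\sum_{i,j}\omega'(G_i^*)\,\omega'(G_j^*)\,\chi_i(t_j)\chi_j(t_i)\le\sum_i\omega'(G_i^*)^2 .$$

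Let $h\to0$, then $N\to\infty$. With $G^*=\sup_{S_0}G$, we get

$$L^2J^c(s)\le C_L\,\mathbb E\,\omega(G^*)^2+s^2\big(\mathbb E\,\omega(G^*)^2-\mathbb P(G^*>s)\big).$$

By (9), the ratio $\mathbb P(G^*>s-x/s)/\mathbb P(G^*>s)$ tends to $e^x$. For large $s$ it is at most $Ce^x$ for all $x\geq0$. Therefore

$$\mathbb E\,\omega(G^*)^2=\int_0^\infty2e^{-2x}\,\mathbb P(G^*>s-x/s)\,dx\sim2\,\mathbb P(G^*>s).$$

So $\limsup J^c(s)/(s^2C_0^*(s))\le(L+2)^2/L^2$. Let $L\to\infty$.

*The area.* Exchange the integrals in (1). Negative values of $r$ contribute $O(1)$. The set $\{\rho>1-x\}$ has area equivalent to $2\pi x/w$ as $x\to0$. Laplace's method gives

$$\sigma_s^2\sim e^{s^2/2}\int_0^\infty\frac{2\pi x}{w\sqrt{2x}}\,e^{-s^2x/4}dx=\frac{4\pi}{ws^3\varphi(s)}=\frac{2}{s^2C_0^*(s)}.\qquad\square$$

### A.3 Proof of Proposition 3.1 and Theorem 4.2

We treat both settings together. In the digital one, $h=1$, $\theta\in\Theta_M$ and $J=J(\theta,v)$. In the continuous one, $v=(1,0)$ and $J=J^c(s)$.

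Let $\Lambda=T_N\cap h\mathbb Z^2$, $K=K_\Lambda$ and $B=(b(t-t'))_{t,t'\in\Lambda}$. The score of the Gaussian vector $G_\Lambda-s\mathbf 1$ and its gradient are

$$\Delta=-a\mathbf 1^\top K^{-1}G+\tfrac12G^\top K^{-1}BK^{-1}G-\tfrac12\operatorname{tr}(K^{-1}B),\qquad g=-aK^{-1}\mathbf 1+K^{-1}BK^{-1}G .$$

The score of $(Y_t)_{t\in\Lambda}$ is $\mathbb E[\Delta\mid Y]$. Its information is thus $\mathcal I(\Lambda)=\operatorname{Var}\Delta-R$, where

$$\operatorname{Var}\Delta=a^2|\mathbf 1|_\Lambda^2+\tfrac12\operatorname{tr}\big((K^{-1}B)^2\big),\qquad R=\mathbb E\operatorname{Var}(\Delta\mid Y).$$

In the continuous setting, $H$ contains functions equal to $1$ on $T_N$, so the model for $G-s$ is a Gaussian shift. The dyadic sites generate the observed $\sigma$-field up to null sets. By martingale convergence, $\mathcal I(\Lambda)\uparrow\mathcal I_N$ as $h\to0$.

We also record that $N^{-2}|\mathbf 1|_\Lambda^2\to1/f(0)$ as $N\to\infty$, after letting $h\to0$ in the continuous setting. For the lower bound, $|\mathbf 1|_\Lambda^2$ is at least the inverse variance of the average of $G$ over $\Lambda$. For the upper bound, take $\zeta\in C_c^\infty$ equal to $1$ on $[0,1]^2$ with $\int\zeta^2$ close to $1$, and note that $N^{-2}|\zeta(\cdot/N)|_H^2\to\int\zeta^2/f(0)$. Both limits are uniform on $\Theta_M$.

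**Step 1: the Cramér-Rao bound.** Apply the Cramér-Rao inequality to the sum of the translates of a pattern function that lie in $T_N$. This gives

$$J\le\liminf_N N^{-2}\mathcal I_N .$$

Since $\mathcal I(\Lambda)\le\operatorname{Var}\Delta$, the two bounds on $J$ in Proposition 3.1 follow, and so does $J^c\le1/f(0)$.

**Step 2: separated squares.** For all positive integers $L,\ell$,

$$\mathcal I_L\le(1+\eta_\ell)(L+3\ell)^2J. \tag{10}$$

Consider finitely many translates of $T_L\cap h\mathbb Z^2$ by $(L+3\ell)\mathbb Z^2$. Choose $\ell$-cutoffs with disjoint supports, each equal to $1$ on one of these squares. The first inequality in (3) shows that the covariance matrix of $G$ on their union is at most $q=1+\eta_\ell$ times its block-diagonal part.

Under this condition, Theorem 1 of Chen et al. (2015) states that $\mathbb E\prod_i\phi_i\le\prod_i(\mathbb E\phi_i^q)^{1/q}$ for nonnegative functions $\phi_i$ of the separate blocks. Take $\phi_i=e^{\varepsilon F_i}$ with $F_i$ bounded, and expand to second order in $\varepsilon$. This gives $\operatorname{Var}\sum F_i\le q\sum\operatorname{Var}F_i$.

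Let $F$ be the score of the image on $T_L\cap h\mathbb Z^2$. Then $\dot F(v)=\operatorname{Var}F$ is the information of that image. Split the translates of $F$ into $n^2$ residue classes, where $n=(L+3\ell)/h$. The triangle inequality gives $\|F\|^2\le qn^2\operatorname{Var}F$. Since $\dot F(v)^2\le h^2J\|F\|^2$, inequality (10) follows, on letting $h\to0$ in the continuous setting.

**Step 3: patching adjacent squares.** We prove that

$$\limsup_N N^{-2}\mathcal I_N\le L^{-2}\mathcal I_L+\varepsilon_L, \tag{11}$$

where $\varepsilon_L\to0$ uniformly on $\Theta_M$, respectively uniformly in $s$.

Cut $T_N$ into squares of side $L$, possibly incomplete at the edge. This divides $\Lambda$ into blocks $\Lambda_i$, with associated objects $K_i,B_i,\Delta_i,g_i,R_i$. Put

$$K_0=\oplus_iK_i,\qquad B_0=\oplus_iB_i,\qquad g_0=\oplus_ig_i,\qquad R_0=\sum_iR_i .$$

Let $\ell=\lfloor\sqrt L\rfloor$ and $\eta=\eta_\ell$. In each complete square take an $\ell$-cutoff $\chi_i$, supported in its interior and equal to $1$ at distance at least $2\ell$ from its boundary. In incomplete squares take $\chi_i=0$. We regard $\chi=\sum\chi_i$ also as a diagonal matrix. Applying (3) to extensions of least norm gives

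$$\|K^{-1/2}\chi K_0^{1/2}\|^2\le1+\eta,\qquad \|K_i^{-1/2}\chi_iK_i^{1/2}\|^2\le1+\eta. \tag{12}$$

These bounds do not depend on $h$.

Let $U_i$ be given by Lemma A.3(ii) on the block $\Lambda_i$. The field $U=\oplus_i\chi_iU_i$ is admissible on $\mathbb R^\Lambda$, and its Jacobian is block diagonal. Use (12), the invariance of the trace under conjugation, and $\operatorname{tr}(A^2)\le\|A\|_{HS}^2$. We obtain

$$\mathbb E\big[U^\top K^{-1}U+\operatorname{tr}((\nabla U)^2)\big]\le(1+\eta)R_0 .$$

Set $e^2=\mathbb E|K_0^{1/2}(\chi g-g_0)|^2$. By Lemma A.3(ii) and Cauchy-Schwarz, $\mathbb E[g\cdot U]\ge R_0-e\sqrt{R_0}$. Lemma A.3(i) now yields

$$\sqrt{R_0}\le\sqrt{(1+\eta)R}+e. \tag{13}$$

In the rest of this step, $o(N^2)$ refers to the successive limits $h\to0$ (in the continuous setting), $N\to\infty$ and $L\to\infty$. All estimates are uniform in the parameter. We claim that

$$e^2=o(N^2),\qquad \operatorname{Var}\Delta=\sum_i\operatorname{Var}\Delta_i+o(N^2). \tag{14}$$

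*Linear part.* Both $|\mathbf 1|_\Lambda^2$ and $\sum_i|\mathbf 1|_{\Lambda_i}^2$ equal $N^2/f(0)+o(N^2)$. The function $1-\chi$ on $T_N$ has a smooth extension with bounded derivatives, supported on a set of area $o(N^2)$. So $|\mathbf 1-\chi\mathbf 1|_\Lambda^2=o(N^2)$. Expanding the square and using (12), the deterministic part of $\chi g-g_0$ contributes to $e^2$ at most

$$a^2\Big[(1+\eta)|\mathbf 1|_\Lambda^2-2\,\mathbf 1^\top K^{-1}\chi\mathbf 1+\sum_i|\mathbf 1|_{\Lambda_i}^2\Big]=o(N^2).$$

*Quadratic part.* This occurs only in the digital setting. The matrices $K^{\pm1},K_0^{\pm1},B,B_0$ have bounded operator norms. For a given $t$, the fraction of sites $x$ such that $x$ and $x+t$ lie in different blocks is $O(|t|/L)$. Hence

$$\|K-K_0\|_{HS}^2+\|B-B_0\|_{HS}^2+\|I-\chi\|_{HS}^2=o(N^2).$$

It follows that $\|\chi K^{-1}BK^{-1}-K_0^{-1}B_0K_0^{-1}\|_{HS}^2=o(N^2)$. It also follows that the traces of $(K^{-1}B)^2$ and $(K_0^{-1}B_0)^2$ differ by $o(N^2)$. This proves (14).

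Since $R\le\operatorname{Var}\Delta=O(N^2)$, (13) and (14) give $R\ge R_0-o(N^2)$. Therefore

$$\mathcal I(\Lambda)\le\sum_i\mathcal I(\Lambda_i)+o(N^2)\le\lceil N/L\rceil^2\,\mathcal I_L+o(N^2),$$

which is (11).

**Step 4: conclusion.** Steps 1 to 3, with $\ell=\lfloor\sqrt L\rfloor$, give

$$J-\varepsilon_L\le L^{-2}\mathcal I_L\le(1+\eta_\ell)(1+3\ell/L)^2J .$$

As $J$ is bounded, $L^{-2}\mathcal I_L\to J$ uniformly. Each $\mathcal I_L$ is continuous in the parameter. In the digital setting it is a finite sum of smooth terms. In the continuous setting the likelihood is a conditional expectation of the Gaussian shift likelihood, and dominated convergence applies. So $J$ is continuous. This proves Proposition 3.1 and the first statement of Theorem 4.2.

The lower bound in Theorem 4.2 follows from the van Trees argument used for Theorem 3.1. When $\rho$ is known, apply Definition 2.1 on $h\mathbb Z^2$ with $\vartheta=s$. The only constraint is then $\dot F(1,0)=1$. As in the proof of Theorem 2.1, the asymptotic variances tend to $h^2/J(\theta_h,(1,0))$ as $k\to\infty$, and the infimum over $h$ is $1/J^c(s)$. Finally, the last statement of Proposition 3.2 gives $V^c(0)=1/J^c(0)$. $\square$
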